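# On the Sharp Hölder Exponent of the Boundary in a Nonsmooth Optimization Problem of Higher Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naniewicz proved that a nonconvex nonsmooth functional with unilateral growth has a global minimizer solving the associated multiplier problem, provided the underlying space admits a truncation of Hedberg's type. We consider the spaces $W^{l,q}(\Omega;\mathbb R^N)$ with $1<q<\infty$ and $\Omega\subset\mathbb R^m$, $m\ge2$. It is shown that his conclusion holds on all bounded domains of class $C^{0,\alpha}$ if and only if $l=1$, or $\alpha=1$, or $\alpha(lq-2)\ge m-2$. The same condition decides whether all these domains admit the truncation. In every other case we construct a domain and a functional whose unique global minimizer violates the energy identity. For $q=2$ the smooth part of this functional is half the squared norm.

**Key words:** Global Optimization Problem, Hemivariational Inequality, Hedberg Truncation, Hölder Domain

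## 1 Introduction

This paper determines how far the smoothness of the boundary can be lowered, on the Hölder scale, in an existence theorem of Naniewicz [12]. That theorem carries the theory of strongly nonlinear equations of Webb [16] and Brézis and Browder [4] over to nonsmooth functionals. Like that theory, it rests on Hedberg's truncation [8].

Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a bounded domain whose boundary is locally the graph of a continuous function, with $\Omega$ on one side. It is of class $C^{0,\alpha}$, $0<\alpha\le1$, if these functions are $\alpha$-Hölder. For integers $l,N\ge1$ and $1<q<\infty$ put
$$V=W^{l,q}(\Omega;\mathbb R^N),\qquad \|v\|^q=\sum_{i=1}^N\sum_{|\gamma|\le l}\|\partial^\gamma v_i\|_{L^q(\Omega)}^q .$$
Bounded functions are dense in $V$, and $V$ is compactly imbedded into $L^q$ [6, Chapter V]. Fix any $p>1$ for which the imbedding into $L^p$ is compact.

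We call $(\Phi,j,g)$ *admissible* under the following assumptions. The element $g$ belongs to $V^*$. The function $\Phi\in C^1(V)$ has a bounded, coercive and pseudo-monotone derivative. The function $j:\mathbb R^N\to\mathbb R$ is locally Lipschitz, and its Clarke derivative satisfies

**(H1)** $\quad j^0(\xi;-\xi)\le C(1+|\xi|)$,

**(H2)** $\quad j^0(\xi;\eta-\xi)\le C(r)(1+|\xi|^\sigma)$ whenever $|\eta|\le r$, with some $1\le\sigma<p$.

Set $J(v)=\int_\Omega j(v)\in\mathbb R\cup\{+\infty\}$ and $I(v)=\Phi(v)+J(v)-\langle g,v\rangle$. Two problems are compared in [12].

**Problem (P)** Minimize $I$ over $V$.

**Problem (Q)** Find $u\in V$ and $\chi\in L^1(\Omega;\mathbb R^N)$ such that $\chi\in\partial j(u)$ a.e., the functions $j(u)$ and $\chi\cdot u$ are integrable, and
$$\langle g-\Phi'(u),v\rangle=\int_\Omega\chi\cdot v\qquad\forall v\in V\cap L^\infty,\tag{1.1}$$
$$\langle g-\Phi'(u),u\rangle=\int_\Omega\chi\cdot u .\tag{1.2}$$

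In [12], equation (1.1) and the energy identity (1.2) are written as one equation tested with $v-u$. The two problems are linked by the following assumption.

**Truncation Hypothesis (H3)** Every $u\in V$ is the limit in $V$ of functions $(1-\varepsilon_k)u+\varepsilon_k\kappa_k\in V\cap L^\infty$. Here the $\varepsilon_k$ are measurable with values in $[0,1]$, and the $\kappa_k$ are uniformly bounded.

Theorem 3.5 of [12] states that *under (H3), for all admissible data, some solution of (P) solves (Q).* Theorem 4.1 there draws this conclusion for $N=1$ when $\partial\Omega$ is sufficiently smooth. We shall prove that the conclusion holds on all bounded domains of class $C^{0,\alpha}$ exactly when
$$l=1,\quad\text{or}\quad\alpha=1,\quad\text{or}\quad\alpha(lq-2)\ge m-2 .\tag{1.3}$$
The same is true of (H3).

The first two alternatives need no new idea. First order vector-valued truncation is treated in [13], and on Lipschitz domains Hedberg's argument applies after extension. Further existence results under unilateral growth can be found in [10, 14]. Bounded approximation for first order energies has recently been studied in [3].

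For $l\ge2$ and irregular domains, the closest results we know concern density. Maz'ya and Netrusov [9] found a domain on which bounded functions are not dense in a second order Sobolev space. Such a domain has no continuous boundary and is excluded by the standing assumptions of [12]. Nandi, Rajala and Schultz [11] proved the density of $W^{l,\infty}$ in homogeneous Sobolev spaces on bounded simply connected plane domains. Hypothesis (H3) asks, beyond density, for pointwise control of the approximations. To our knowledge, both the sufficiency of the third alternative in (1.3) and the necessity of (1.3) are new.

## 2 Some Preliminaries and the Truncation Hypothesis

In this section we prove that (1.3) is sufficient. Points are written as $(x',t)\in\mathbb R^{m-1}\times\mathbb R$, distances in $\mathbb R^{m-1}$ refer to the maximum norm, and $\operatorname{avg}$ denotes a mean value. By $F^*$ we denote the strong maximal function of $F$, formed with boxes parallel to the axes. The map $F\mapsto F^*$ is bounded in $L^q$.

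The first lemma is a version of Hedberg's device [8], [1, Chapter 3]. We cut off in $u$ and $W$ together, so that $W$ need not majorize $|u|$.

**Lemma 2.1** Let $O$ be bounded and open, and let $u\in W^{l,q}(O;\mathbb R^N)$. Suppose that nonnegative functions $W\in W^{l,q}_{\rm loc}(O)\cap L^q(O)$ and $H\in L^q(O)$ satisfy
$$|\nabla^iu|+|\nabla^iW|\le C(1+W)^{1-i/l}H^{i/l},\qquad 1\le i\le l.\tag{2.1}$$
Then there are measurable $0\le\theta_\lambda\le1$ such that $\theta_\lambda u\in W^{l,q}\cap L^\infty$ and $\theta_\lambda u\to u$ in $W^{l,q}$ as $\lambda\to\infty$.

*Proof.* Put $Y=(u,W)$ and $\theta_\lambda=\eta(Y/\lambda)$ for $\lambda\ge1$. Here $0\le\eta\le1$ is smooth, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Then $\theta_\lambda u=\lambda\Theta(Y/\lambda)$ with a fixed $\Theta\in C_c^\infty$.

Apply the chain rule on almost every line parallel to a unit vector $e$. For $0\le i\le l$, the derivative $\partial_e^i(\theta_\lambda u)$ equals $\partial_e^iu$ where $|Y|<\lambda$ and vanishes where $|Y|>2\lambda$. Elsewhere (2.1) gives
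$$|\partial_e^i(\theta_\lambda u)|\le C\lambda^{1-i/l}H^{i/l}\le C(|Y|+H).$$
By dominated convergence these derivatives tend to $\partial_e^iu$ in $L^q$. Finitely many of the operators $\partial_e^i$ span all derivatives of order $i$. ∎

On a rough domain we construct $W$ so that it is constant on each component of every horizontal section.

**Lemma 2.2** Let $l\ge2$ and $G=\{t>\varphi(x')\}$ with $\varphi$ bounded. Assume that $\varphi$ is $\alpha$-Hölder and $\alpha(lq-2)\ge m-2$, or that $m=2$ and $\varphi$ is uniformly continuous. Then each $u\in W^{l,q}(G;\mathbb R^N)$ satisfies the assumptions of Lemma 2.1 on every bounded open $O\subset G$.

*Proof.* Constants may depend on $u$. Let $F=|\nabla^lu|$, extended by zero, and choose $t^*$ so that $t<t^*-1$ on $O$. Steps 1–3 deal with the Hölder case.

*Step 1.* For $(x',s)\in G$ let $\Sigma(x',s)$ be the component of $\{\varphi<s\}$ containing $x'$. Put
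$$\underline F(x',s)=\operatorname*{ess\,inf}_{y'\in\Sigma(x',s)}F^*(y',s),\qquad W(x',t)=\int_t^{t^*}(s-t)^{l-1}\underline F(x',s)\,ds,$$
with $\underline F=0$ outside $G$. On any half-cylinder $B\times(t_0,\infty)\subset G$ over a ball, $\underline F$ depends on $s$ alone. It is measurable by Fubini's theorem, since $\{(y',s):y'\in\Sigma(x',s)\}$ is open. Moreover, $\underline F\le F^*$ a.e.

Thus $W\in L^q(O)$ is locally a function of $t$, and $|\partial_t^lW|=(l-1)!\,\underline F$. Let $\mathcal M$ be the maximal operator in the variable $t$. Splitting the integral at $t+h$, as in [7], gives
$$|\partial_t^iW|\le C(h^{l-i}\mathcal M\underline F+h^{-i}W),\qquad 1\le i<l,\quad h>0 .$$
Optimizing in $h$, we obtain the part of (2.1) concerning $W$, with $H=1+F+F^*+\mathcal M\underline F$.

*Step 2.* We use anisotropic means of the kind found in [2]. For $0<h\le1$ let $\varrho=\varrho(h)=ch^{1/\alpha}$, where $c\le1$ is so small that $\varphi$ varies by at most $h$ over distances $3\varrho$. Take a smooth kernel $\phi$ supported in $\{|z'|<2^{-1/\alpha}\}\times(2,3)$, with integral $1$ and vanishing moments of orders $1,\dots,l-1$. Set
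$$u_h(y',t)=\int\phi(z',\tau)\,u(y'+\varrho(h)z',t+h\tau)\,dz'd\tau,\qquad \Delta_h=u_h-u_{2h}\quad(h=\tfrac12,\tfrac14,\dots).$$
The kernel of $\Delta_h$ annihilates polynomials of degree less than $l$. It is supported in the box
$$R=\{|z'-y'|<\varrho\}\times(t+2h,t+6h)$$
and is bounded by $C/|R|$. If $R\subset G$, repeated use of Poincaré's inequality in $R$ yields
$$|\nabla^i\Delta_h(y',t)|\le Ch^{l-i}\operatorname{avg}_RF\le Ch^{l-i}F^*(y',s)\tag{2.2}$$
for $0\le i\le l$ and $t\le s\le t+h$.

*Step 3.* Fix $1\le i<l$, $(x',t)\in O$ and $s\in(t,t+h)$. Let $\Sigma=\Sigma(x',s)$ and $f=|\nabla^i\Delta_h(\cdot,t)|^q$. Tile $\mathbb R^{m-1}$ by cubes of side $\varrho$. If a cube $Q$ meets $\Sigma$, then $Q^*=3Q\times(t+2h,t+6h)$ lies in $G$. The first inequality in (2.2), used for $i$ and $i+1$, gives
$$\operatorname{osc}_Qf\le C\varrho\,h^{(l-i)q-1}\operatorname{avg}_{Q^*}F^q\le Ch^{-iq}\,h^{lq-2}\varrho^{2-m}\int_{Q^*}F^q .$$
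The assumption $\alpha(lq-2)\ge m-2$ says precisely that $h^{lq-2}\varrho^{2-m}$ is bounded.

The interval $f(\Sigma)$ is covered by the intervals $f(Q)$, and the boxes $Q^*$ have bounded overlap. Hence $\operatorname{osc}_\Sigma f\le Ch^{-iq}$. Together with (2.2) this gives
$$|\nabla^i\Delta_h(x',t)|\le Ch^{l-i}\underline F(x',s)+Ch^{-i}.$$
We average over $s\in(t+h/2,t+h)$, and also use (2.2) with $s=t$. The result is
$$|\nabla^i\Delta_h|\le C\min\{h^{-i}(1+W),\;h^{l-i}F^*\}\quad\text{in }O.$$
The sum over dyadic $h$ is at most $C(1+W)^{1-i/l}(F^*)^{i/l}$. Since $\nabla^iu_1$ is bounded and $u_h\to u$ in $W^{l,q}_{\rm loc}$, we obtain (2.1) for $i<l$. For $i=l$ it follows from $F\le H$.

*Step 4.* In the plane case we average in $t$ only, with a kernel $\phi(\tau)$, and replace $F^*$ by $\mathcal MF$. Then (2.2) holds for a.e. $y'$, with $R$ a vertical segment. The set $\Sigma$ is an interval, and
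$$\operatorname{osc}_\Sigma f\le\int_\Sigma|f'|\le Ch^{(l-i)q-2}\int F^q\le Ch^{-iq}.$$
For $i<l$, the function $\nabla^iu_1$ is bounded by the Sobolev inequality on $\Sigma(x',t+1)$, whose length is bounded from below. The rest of the proof is unchanged. ∎

**Theorem 2.3** Suppose that $\Omega$ is of class $C^{0,\alpha}$ and (1.3) holds, or that $m=2$ and $\Omega$ has continuous boundary. Then $V$ satisfies (H3) with $\kappa_k=0$.

*Proof.* For $l=1$ use Lemma 2.1 with $W=0$ and $H=|\nabla u|$.

Let $l\ge2$, and suppose that $\alpha(lq-2)\ge m-2$ or $m=2$. Take a finite smooth partition of unity $\{\zeta_n\}$ on $\overline\Omega$ such that, near each $\operatorname{supp}\zeta_n$, the domain coincides after a rotation with a set $G$ as in Lemma 2.2. The two lemmas provide multipliers $\theta_{n,\lambda}$ for $\zeta_nu$. Then $1-\varepsilon_\lambda=\sum_n\zeta_n\theta_{n,\lambda}$ is as required.

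There remains the classical case $\alpha=1$, $lq<m$. Extend $u$ to a compactly supported function in $W^{l,q}(\mathbb R^m;\mathbb R^N)$ [15], and let $W=\mathcal I_lF$ be the Riesz potential of $F=|\nabla^lu|$. For $1\le i<l$, Hedberg's inequality [7] gives
$$|\nabla^iu|+|\nabla^iW|\le C\mathcal I_{l-i}F\le CW^{1-i/l}(F^*)^{i/l}.$$
Moreover, $\nabla^lW\in L^q$ by the Calderón–Zygmund theorem. So Lemma 2.1 applies. ∎

## 3 Construction of the Domain

Until the last step of the proof of Theorem 4.4 we take $N=1$. We assume that (1.3) fails, that is,
$$l\ge2,\qquad 0<\alpha<1,\qquad\alpha(lq-2)<m-2 .\tag{3.1}$$
In particular $m\ge3$.

The domain is a relative of the classical examples with rooms and passages (cf. [6, 9]). It contains a chain of levers accumulating at a boundary point. Each lever is an almost rigid bar, joined to four columns by thin links which transmit values but not slopes. Each multiplies a displacement by about the same factor, and work can escape through the end of the chain.

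Choose $\beta$ with $1<\beta<1/\alpha$ and $(m-2)\beta>lq-2$. Put
$$\gamma=\frac{2+(m-2)\beta-lq}{q},\qquad \bar q=q+\frac{q-1}{m-1},$$
$$s_1=12+2q\Big(1+\frac l\gamma\Big),\qquad s_2=(s_1+2)\bar q,\qquad M=3+\frac{s_2}{\bar q-q}>s_1 .$$
Fix $0<\theta\le1/100$ such that $A=\theta^{-\gamma}\ge10$, and define
$$h_k=\theta^k,\qquad A_k=A^k,\qquad a_k=k^2A_k,\qquad \nu_k=(h_k^l/a_k)^q,$$
$$\lambda_k=k^{-M},\qquad\mu_k=\lambda_k^3,\qquad d_k=\mu_kh_k,\qquad r_k=\Big(\frac{\nu_k}{h_kd_k}\Big)^{1/(m-2)} .$$
Then $r_k$ is $h_k^\beta$ times a power of $k$. Consequently
$$r_k/h_k\ \text{ and }\ h_k^{1/\alpha}/r_k\ \text{ decay exponentially.}\tag{3.2}$$
We shall also use the levels
$$c_n=A_n/2,\qquad b_k=c_{n(k)},\quad\text{where } n(k)=k-\lceil2\log_Ak\rceil .$$
The ratio $b_k/A_k$ is comparable to $k^{-2}$.

The index $k$ runs over $k\ge k_0$, with $k_0$ so large that the finitely many asymptotic comparisons below are valid. In particular, $d_{k+1}/d_k$ and $r_{k+1}/r_k$ lie between a positive constant and $1/100$. Constants $C,c>0$ may depend on all the fixed parameters, but not on $k$, $n$ or the function $w$.

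**The pieces.** Write $x'=(x_1,x_2,x'')$, where $x''$ is absent if $m=3$. Let
$$Q_k=[-d_k,d_k]\times[-r_k,r_k]^{m-2}.$$
Let $\Lambda_k$ be the affine function of $x_1$ with $\Lambda_k(d_k/2)=A_k$ and $\Lambda_k(d_{k+1}/2)=A_{k+1}$. The three *posts* $T=X_k,Y_k,Z_k$ of generation $k$ are the boxes
$$T=\Big\{|x_1-p_T|\le\frac{d_k}{20A}\Big\}\times\Big[-\frac{r_k}8,\frac{r_k}8\Big]^{m-2},\qquad\text{where }\Lambda_k(p_T)=A_k,\ c_k,\ b_k,\text{ respectively.}$$
The points $p_T$ lie in $[d_k/2,\,2d_k/3]$, at mutual distances of at least $d_k/(5A)$. The *bar* is
$$L_k=\Big[\frac{d_{k+1}}4,\frac{3d_k}4\Big]\times\Big\{\Big|x_2-(-1)^k\frac{r_k}2\Big|\le\mu_k^qr_k\Big\}\times\Big[-\frac{r_k}8,\frac{r_k}8\Big]^{m-3}.$$
It is joined to each $T\in\mathcal T_k=\{X_k,Y_k,Z_k,X_{k+1}\}$ by the *link*
$$K_k(T)=\Big\{\Big(p_T+\tau\mu_kd_k,\ (-1)^k\frac{\tau r_k}2+y\Big):0\le\tau\le1,\ |y|\le\mu_k^{(2l-1)q-1}r_k\Big\}\times\Big[-\frac{r_k}8,\frac{r_k}8\Big]^{m-3}.$$
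The measures of a post, of the bar and of a link, multiplied by $h_k$, are comparable to
$$\nu_k,\qquad\mu_k^q\nu_k,\qquad\mu_k^{(2l-1)q}\nu_k,\tag{3.3}$$
respectively. Let $S_k\subset\frac45Q_k$ be the union of $X_k,Y_k,Z_k,L_k$ and the four links.

For $E\subset\mathbb R^{m-1}$ put $E^{(t)}=\{\operatorname{dist}(\cdot,E)<t^{1/\alpha}\}$. By (3.2), for $t\le h_k$ this enlargement increases the measure of each of these pieces, and of $Q_{k+1}$, by a fraction of at most $\mu_k^q$.

We record how the pieces meet. The description remains valid after enlargement with $t\le h_k$.

* The sets $X_k,Y_k,Z_k,L_k,Q_{k+1}$ are pairwise disjoint, and so are the four links.
* The link $K_k(T)$ meets $L_k$ only where $x_1-p_T>\frac34\mu_kd_k$. Of the other four sets it meets only the one containing $T$, and only where $x_1-p_T<\frac12\mu_kd_k$.
* Among the pieces of $S_i$ with $i<k$, only $K_{k-1}(X_k)$ meets $Q_k$. The sign $(-1)^k$ keeps it away from $L_k$. It meets $S_k\cup Q_{k+1}$ only in $X_k$ and in the part of $K_k(X_k)$ where $x_1-p_{X_k}<\frac12\mu_kd_k$.

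**The domain.** Define
$$\varphi(x')=\inf_{k\ge k_0}\min\{\operatorname{dist}(x',S_k)^\alpha,\ h_k+\operatorname{dist}(x',Q_k)^\alpha\},$$
$$\Omega=\{(x',t):x'\in\operatorname{int}Q_{k_0},\ \varphi(x')<t<1\}.$$
The function $\varphi$ is $\alpha$-Hölder, and in $Q_{k_0}$ it equals $h_{k_0}$ near $\partial Q_{k_0}$. Hence $\Omega$ is a bounded domain of class $C^{0,\alpha}$. Its horizontal sections increase with $t$ and are given by
$$\Omega_t=Q_{k+1}^{(t-h_{k+1})}\cup\bigcup_{i=k_0}^kS_i^{(t)},\qquad h_{k+1}<t\le h_k .\tag{3.4}$$

The *columns* of generation $k$ are the sets $T\times(0,h_k)$ for $T=X_k,Y_k,Z_k$, together with $Q_{k+1}\times(h_{k+1},h_k)$. All columns are pairwise disjoint.

Let $E_k$ consist of the points $(x',t)$, $0<t<h_k$, for which $x'$ belongs to one of the sets
$$L_k^{(t)},\qquad K_k(T)^{(t)}\ \ (T\in\mathcal T_k),\qquad T^{(t)}\setminus T\ \ (T=X_k,Y_k,Z_k),$$
or, if $t>h_{k+1}$, to $Q_{k+1}^{(t-h_{k+1})}\setminus Q_{k+1}$. By (3.4), the columns, the sets $E_k$ and the box $Q_{k_0}\times(h_{k_0},1)$ cover $\Omega$ up to a null set. The set $E_k$ and the columns of generation $k$ lie in
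$$\Omega^k=\Omega\cap(Q_k\times(0,h_k)),\qquad\text{and }\ |\Omega^k|\le C\nu_k .$$

**The function $u$.** Fix a smooth $0\le\zeta\le1$ with $\zeta=0$ on $(-\infty,\frac12]$ and $\zeta=1$ on $[\frac34,\infty)$. Define $f_k$ on $\Omega_{h_k}$ by the following formulas on the enlarged pieces:
$$f_k+A_k=\begin{cases}
A_k&\text{on }S_i,\ i<k,\\
\Lambda_k(p_T)&\text{on }T=X_k,Y_k,Z_k,\\
A_{k+1}&\text{on }Q_{k+1},\\
\Lambda_k(x_1)&\text{on }L_k,\\
\Lambda_k(p_T)+\zeta\big(\frac{x_1-p_T}{\mu_kd_k}\big)\big(\Lambda_k(x_1)-\Lambda_k(p_T)\big)&\text{on }K_k(T).
\end{cases}$$
The formulas agree on all overlaps, so $f_k$ is smooth. Also $|f_k|\le1.1\,(A_{k+1}-A_k)$.

Let $D\in C^l[0,\infty)$ be a piecewise polynomial function with $D=1$ on $[0,\frac14]$, $D(\frac12)=\frac32$ and $D=0$ on $[\frac34,\infty)$. We require $D'>0$ on $(\frac14,\frac12)$ and $D'<0$ on $(\frac12,\frac34)$. Put
$$u(x',t)=A_{k_0}+\sum_{k\ge k_0}f_k(x')D(t/h_k).$$

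**Lemma 3.1** We have $u\in V$, and $u\le2A_{k+1}$ on $E_k$ and on the columns of generation $k$. On these columns
$$u(x',h_k\tau)=A_k(1+zD(\tau)),\tag{3.5}$$
where $z=0,\ -\frac12,\ b_k/A_k-1,\ A-1$ for $X_k,\ Y_k,\ Z_k,\ Q_{k+1}$, respectively.

*Proof.* The $k$-th term vanishes outside $\Omega^k$. Its derivatives of order at most $l$ are bounded by $CA_kh_k^{-l}\mu_k^{-1}$ over the bar, by $CA_kh_k^{-l}\mu_k^{1-2l}$ over the links, and by $CA_kh_k^{-l}$ elsewhere. By (3.3) its norm is at most $CA_kh_k^{-l}\nu_k^{1/q}=Ck^{-2}$. Hence the series converges in $V$.

On the sets in question the terms with index above $k$ vanish. Those with index below $k$ add up to $A_k-A_{k_0}$. This gives the remaining assertions. ∎

We now derive estimates for an arbitrary $w\in V$. On a column of generation $k$ we write
$$\omega(\tau)=w(x',h_k\tau)/A_k,\qquad\mathcal N(x')=\sup|\omega|+\sup|\omega'| .$$
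Since $l\ge2$, the function $\omega$ is of class $C^1$ for a.e. $x'$.

**Lemma 3.2** For $0\le i\le l$, and on every column of generation $k$,
$$\|\nabla^iw\|_{L^q(\Omega^k)}\le Ch_k^{l-i}\|w\|,\tag{3.6}$$
$$\big(\operatorname{avg}_{x'}\mathcal N^{\bar q}\big)^{1/\bar q}\le Ck^2\|w\|.\tag{3.7}$$

*Proof.* The boxes $B_k=\operatorname{int}Q_k\times(h_k,2h_{k-1})$ lie in $\Omega$. Both $|B_k|$ and $|B_k\cap B_{k+1}|$ are comparable to $\nu_k$. Put $m_k(f)=\nu_k^{-1/q}\|f\|_{L^q(B_k)}$. Comparing the mean values on consecutive boxes by Poincaré's inequality, we get
$$m_k(f)\le Cm_{k_0}(f)+C\sum_{n=k_0}^kh_nm_n(\nabla f).$$
Now $m_n(\nabla^lw)\le Ca_nh_n^{-l}\|w\|$, and $a_nh_n^{-i}$ grows geometrically for each $i\ge0$. Descending induction on $i$ gives $m_k(\nabla^iw)\le Ca_kh_k^{-i}\|w\|$. This is (3.6) with $B_k$ in place of $\Omega^k$. Integration along vertical lines gives
$$\|f\|_{L^q(\Omega^k)}\le C\|f\|_{L^q(B_k)}+Ch_k\|\nabla f\|_{L^q(\Omega^k\cup B_k)},$$
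and a second descending induction proves (3.6).

Map a column affinely onto the unit cube. Its sides are at most $h_k$, so by (3.6) the image of $w/A_k$ has $W^{2,q}$ norm at most $Ck^2\|w\|$. On the unit cube,
$$\int\sup_\tau|f|^{\bar q}\,dx'\le\int|f|^{\bar q}+\bar q\int|f|^{\bar q-1}|\partial_\tau f|\le C\|f\|_{W^{1,q}}^{\bar q},$$
because $(\bar q-1)q/(q-1)=qm/(m-1)$. Applying this to $\omega$ and $\omega'$ proves (3.7). ∎

For a post $T$ of generation $k$ let
$$T[w]=\operatorname{avg}_{T\times(0,\lambda_kh_k)}w .$$
By (3.7), $|T[w]|\le Ca_k\|w\|$. The next lemma expresses the rigidity of the levers: the four values attached to one bar lie much closer than this to an affine function.

**Lemma 3.3** If real numbers $y_T$, $T\in\mathcal T_k$, satisfy $\sum y_T=\sum y_Tp_T=0$, then
$$\Big|\sum_{T\in\mathcal T_k}y_TT[w]\Big|\le C\max_T|y_T|\;\lambda_ka_k\|w\|.\tag{3.8}$$
Moreover,
$$\nu_k^{-1/q}\|w\|_{L^q(E_k)}\le C\mu_ka_k\|w\|.\tag{3.9}$$

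*Proof.* We may take $\|w\|=1$ and $\max|y_T|\le1$.

*Step 1.* For a bounded open convex plane set $K$ put
$$e_i(K)=(\operatorname{diam}K)^i|K|^{-1/q}\|\nabla^iw\|_{L^q(K)}.$$
We use three standard estimates, whose constants do not depend on $K$ (cf. [5]).

(i) For $2\le i\le l$ there is a polynomial $P$ of degree less than $i$ with $\sup_K|w-P|\le Ce_i(K)$.

(ii) $\operatorname{osc}_Kw\le C(e_1(K)+e_2(K))$.

(iii) If $K'\subset K$ is convex and $|K'|\ge c|K|$, then $\sup_K|w-b|\le C\sup_{K'}|w-b|+Ce_l(K)$ for every constant $b$.

Indeed, by John's theorem an affine map places $K$ between concentric discs of radii $1$ and $2$. The linear part of its inverse has norm at most $\operatorname{diam}K$. Then (i) and (ii) are Sobolev–Poincaré inequalities, valid since $2q>2$. The image of $K'$ contains a disc of fixed radius. So (iii) follows from (i) and the equivalence of norms on polynomials.

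*Step 2.* Fix $(x'',t)$ outside a null set, with $0<t<h_k$. Consider the sections, in the variables $(x_1,x_2)$, of $L_k^{(t)}$, $T^{(t)}$ and $K_k(T)^{(t)}$ for $T\in\mathcal T_k$. Let $e(x'',t)$ be the sum of $e_2$ for the bar, $e_1+e_2$ for the posts and $e_l$ for the links. Empty sections are omitted. For functions of $(x'',t)$ write
$$[\![f]\!]^q=h_k^{-1}r_k^{3-m}\iint|f|^q\,dx''dt .$$

The sections of the posts and of the bar have diameter at most $C\mu_kh_k$. Those of the links have diameter at most $C\mu_k^2h_k$. Thus (3.3) and (3.6) give
$$[\![e]\!]\le C\big(\mu_k^2\mu_k^{-1}+\mu_k+\mu_k^{2l}\mu_k^{1-2l}\big)a_k\le C\mu_ka_k,\qquad[\![e_1(\text{bar})]\!]\le Ca_k .\tag{3.10}$$

Whenever the section of $T^{(t)}$ is nonempty, let $w_T(x'',t)$ be the mean of $w(\cdot,x'',t)$ over the rectangle which is the $(x_1,x_2)$-factor of $T$. This rectangle contains a fixed fraction of the section of the link. By (ii) and (iii),
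$$|w-w_T|\le Ce\quad\text{on the section of }K_k(T)^{(t)}.\tag{3.11}$$

*Step 3.* The four end points $(p_T+\mu_kd_k,(-1)^kr_k/2)$ of the links lie on the axis of the bar. For any affine function, the values at these points, weighted by the $y_T$, add up to zero. By (3.11), and by (i) with $i=2$ on the bar,
$$\Big|\sum_Ty_Tw_T(x'',t)\Big|\le Ce(x'',t)\qquad\text{for }|x''|\le r_{k+1}/8 .$$

Let $\bar w_T(t)=\operatorname{avg}_Tw(\cdot,t)$. Poincaré's inequality in $T$ and (3.6) give $[\![w_T-\bar w_T]\!]\le C\mu_ka_k$ on the same range of $x''$. Therefore
$$\operatorname{avg}_{0<t<h_k}\Big|\sum_Ty_T\bar w_T(t)\Big|\le C\mu_ka_k .$$
So at some $t_0\in(0,\lambda_kh_{k+1})$ the sum has modulus at most $C\mu_ka_k/\lambda_k\le C\lambda_ka_k$.

By (3.7), each $\bar w_T$ is Lipschitz along its column with constant $Ca_k/h_k$. Hence $|T[w]-\bar w_T(t_0)|\le C\lambda_ka_k$, and (3.8) follows.

*Step 4.* Let $w^\sharp(x'',t)$ be the supremum of $|w|$ on the section of the bar. By (3.11) for $T=X_k$ and by (ii),
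$$w^\sharp\le|w_{X_k}|+Ce+Ce_1(\text{bar}).$$
Thus $[\![w^\sharp]\!]\le Ca_k$, by (3.6) and (3.10). If $K$ is the section of the bar or of a link, then $|K|\le C\mu_k^qd_kr_k$, and (ii) gives
$$\|w\|_{L^q(K)}\le|K|^{1/q}w^\sharp+Cd_k\|\nabla w\|_{L^q(K)}+Cd_k^2\|\nabla^2w\|_{L^q(K)}.$$

The rest of a horizontal section of $E_k$ consists of shells $B'\setminus B$. Here $B\subset B'$ are boxes of diameter at most $Cd_k$, and $|B'\setminus B|\le\mu_k^q|B|$. Poincaré's inequality gives
$$\|w\|_{L^q(B'\setminus B)}\le\mu_k\|w\|_{L^q(B')}+Cd_k\|\nabla w\|_{L^q(B')}.$$
We integrate the $q$-th powers of these estimates in the remaining variables and use (3.6). This yields $\|w\|_{L^q(E_k)}\le C\mu_kh_k^l$, which is (3.9). ∎

## 4 Variational Properties of the Example

We now choose $j$ so that the function $u$ becomes a global minimizer. Put $\rho=\min\{q,2\}$. Let $\psi(s)$ equal $0$ for $s\le0$, $2s-s^2$ for $0\le s\le1$, and $1$ for $s\ge1$. Define
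$$j=\sum_{n\ge2}j_n,\qquad j_n(\xi)=\frac{1}{n^{12}\nu_n}\,\psi\Big(\frac{\xi-c_n}{\lambda_n^2A_n}\Big).$$
This function is locally Lipschitz and nondecreasing, and it vanishes on $(-\infty,0]$. Hence $j^0(\xi;-\xi)\le0$, and $j^0(\xi;\eta-\xi)\le C(r)$ for $|\eta|\le r$. So (H1) and (H2) hold.

Primes on $\psi$, $j_n$ and $j$ denote left derivatives. The function $j$ has convex corners at the points $c_n$. For $t<h_k/4$, the function $u$ rests at such a corner on both $Y_k$ and $Z_k$. The following lemma will control the columns where $u$ passes through a step of $j$.

**Lemma 4.1** Let $U$ be monotone and of class $C^2$ on a compact interval $\Delta$ of length at most $1$. Assume that $|U''|\le C_0$ and $C_0|U'|\ge\operatorname{dist}(U,U(\partial\Delta))$, where $C_0\ge1$. Let $\operatorname{dist}(b,U(\partial\Delta))\ge\kappa$ with $0<\kappa\le1$.

For $\omega\in C^1(\Delta)$ of norm $\mathcal N$, put $\Theta=\omega(\tau_b)/|U'(\tau_b)|$ if $U(\tau_b)=b$, and $\Theta=0$ if $b\notin U(\Delta)$. Then
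$$|\Theta|\le C\kappa^{-1}\mathcal N,\qquad\Big||\{U+\omega>b\}|-|\{U>b\}|-\Theta\Big|\le C\kappa^{-3}\mathcal N^\rho,$$
where $C$ depends only on $C_0$.

*Proof.* The first estimate is clear. If $\mathcal N\ge\kappa/(4C_0)$, the left-hand side of the second is at most $1+C\mathcal N/\kappa\le C(\mathcal N/\kappa)^\rho$.

Let $\mathcal N<\kappa/(4C_0)$. If $b\notin U(\Delta)$, the left-hand side vanishes. Otherwise $|U'|\ge\kappa/(2C_0)$ on the interval where $|U-b|\le\kappa/2$. Hence $U+\omega-b$ changes sign exactly once, at a point $\tau$ with $|\tau-\tau_b|\le C\mathcal N/\kappa$. Taylor's formula gives
$$|U'(\tau_b)(\tau-\tau_b)+\omega(\tau_b)|\le C\mathcal N^2/\kappa^2 .$$
Divide by $|U'(\tau_b)|$ and use $\mathcal N^2\le\mathcal N^\rho$. ∎

For $w\in V$ define the nonnegative quantities
$$G(Y_k)=\int_{Y_k\times(0,h_k/4)}j_k(u+w),\qquad G(Z_k)=\int_{Z_k\times(0,h_k/4)}j_{n(k)}(u+w),$$
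and let $\mathcal G(w)=\sum_k(G(Y_k)+G(Z_k))$.

**Proposition 4.2** We have $J(u)<\infty$. For all $w\in V$,
$$\int_\Omega j'(u)|w|\le C\|w\|,\qquad J(u+w)-J(u)-\int_\Omega j'(u)w\ \ge\ \mathcal G(w)-C\|w\|^\rho.\tag{4.1}$$

*Proof.* Put $R_n=j_n(u+w)-j_n(u)-j_n'(u)w$. On $E_k$ and on the columns of generation $k$ we have $u<c_{k+2}$. There, for $n\ge k+2$, both $j_n(u)$ and $j_n'(u)$ vanish and $R_n\ge0$. For the remaining indices,
$$\sum_{n\le k+1}n^{-12}\nu_n^{-1}\le Ck^{-12}\nu_k^{-1}.\tag{4.2}$$
In particular $J(u)\le C+C\sum k^{-12}<\infty$.

Consider first $E_k$. We have $0\le\psi'\le2$ and
$$\psi(s+y)-\psi(s)-\psi'(s)y\ge-\min\{y^2,2|y|\}\ge-2|y|^\rho .$$
For $s\in\{1,\rho\}$ the sequence $\nu_n^{-1}(\lambda_n^2A_n)^{-s}$ grows geometrically, because $s\le q$. By (3.9) and Hölder's inequality,
$$\sum_{n\le k+1}\nu_n^{-1}(\lambda_n^2A_n)^{-s}\int_{E_k}|w|^s\le C\Big(\frac{\mu_ka_k\|w\|}{\lambda_k^2A_k}\Big)^s=C\big(k^{2-M}\|w\|\big)^s .$$
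With $s=1$ this controls $\int_{E_k}j'(u)|w|$. With $s=\rho$ it controls the integral over $E_k$ of the negative part of $\sum_nR_n$. Both bounds are summable in $k$. On the box $Q_{k_0}\times(h_{k_0},1)$ the function $u$ is constant, and the corresponding bounds $C\|w\|$ and $C\|w\|^\rho$ are immediate.

Consider next a column of generation $k$, and let $U=1+zD$ be as in (3.5). Divide the interval of $\tau$ at $\frac12$. On both parts $U$ satisfies the assumptions of Lemma 4.1 with $C_0$ independent of $k$, since $D$ is piecewise polynomial. The values of $U$ at the end points are among $1$, $1+z$ and $1+\frac32z$. We can write
$$j_n(A_k\xi)=\int\mathbf 1_{\{\xi>b\}}\,d\sigma_n(b),\qquad d\sigma_n=A_kj_n'(A_kb)\,db .$$
The measure $\sigma_n$ has mass $n^{-12}\nu_n^{-1}$ and is carried by the interval $A^{n-k}(\frac12,\frac12+\lambda_n^2)$.

Since $A\ge10$, this interval is at distance at least $ck^{-2}$ from the end values of $U$, with two exceptions. They occur on the part $\tau<\frac12$, for $Y_k$ with $n=k$ and for $Z_k$ with $n=n(k)$. In these two cases $u\le c_n$ on the whole part, because $z<0$ and $D\ge1$ there. So $j_n'(u)=0$ and $R_n=j_n(u+w)\ge0$. These cases contribute at least $G(Y_k)$ and $G(Z_k)$.

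In every other case we integrate Lemma 4.1 with respect to $\sigma_n$. The substitution $b=U(\tau)$ gives $\int\Theta\,d\sigma_n=\int j_n'(u)w\,d\tau$. Consequently
$$\int R_n\,d\tau\ge-Cn^{-12}\nu_n^{-1}k^6\mathcal N^\rho,\qquad\int j_n'(u)|w|\,d\tau\le Cn^{-12}\nu_n^{-1}k^2\mathcal N .$$
We multiply by $h_k$, integrate in $x'$, and use (3.7) and (4.2). The totals are bounded by $Ck^{-2}\|w\|^\rho$ and $Ck^{-8}\|w\|$, respectively. Summation over $k$ completes the proof. ∎

**Lemma 4.3** For $T=Y_k$ and $T=Z_k$,
$$T[w]/A_k\le CG(T)+Ck^{s_2-1}\|w\|^{\bar q}.\tag{4.3}$$

*Proof.* Let $n=k$ or $n=n(k)$, respectively, and put $H=k^{-s_1}$. Since $A^{k-n}\le Ak^2$, $\theta=A^{-1/\gamma}$ and $M>s_1$, we have
$$n^{-12}\nu_k/\nu_n\ge cH,\qquad\lambda_n^2A_n\le\lambda_k^2A_k\le\lambda_kHA_k .\tag{4.4}$$
On $T\times(0,h_k/4)$ we have $u=c_n$. As $\psi(s)\ge\min\{s^+,1\}$, it follows that
$$G(T)\ge c\operatorname{avg}_{x'\in T}\int_0^{1/4}\min\{\omega^+/\lambda_k,\,H\}\,d\tau .$$

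Suppose first that $\mathcal N(x')\le H/16$. We claim that the inner integral is at least $\operatorname{avg}_{(0,\lambda_k)}\omega$. Let $y=\max_{[0,\lambda_k]}\omega$. The claim is evident if $y\le\lambda_kH$. Otherwise $\omega\ge y/2$ on a subinterval of $[0,\frac14]$ of length $y/(8\mathcal N)$. The integral is then at least $Hy/(16\mathcal N)\ge y$.

For the remaining $x'$ we use
$$\operatorname{avg}_{(0,\lambda_k)}\omega\le\mathcal N\le(16/H)^{\bar q-1}\mathcal N^{\bar q}.$$
Averaging over $T$ and applying (3.7) proves (4.3), since $s_1(\bar q-1)+2\bar q\le s_2-1$. ∎

We are ready to state the counterexample.

**Theorem 4.4** Let $1<q<\infty$ and $N\ge1$, and assume (3.1). There exist a bounded domain $\Omega\subset\mathbb R^m$ of class $C^{0,\alpha}$ and admissible data with the following properties.

(a) Problem (P) has exactly one solution $u$.

(b) Exactly one $\chi\in L^1(\Omega;\mathbb R^N)$ satisfies (1.1). It obeys $\chi\in\partial j(u)$ and $0\le\chi\cdot u\in L^1(\Omega)$, but
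$$\langle g-\Phi'(u),u\rangle>\int_\Omega\chi\cdot u .$$

Thus no solution of (P) solves (Q). One can take $\Phi(v)=\frac12\|v-u\|^{\min\{q,2\}}$, and for $q=2$ one can take $\Phi(v)=\frac12\|v\|^2$.

*Proof.* We first construct a functional which is represented by an integrable function on bounded test functions, but not on $u$. We then bound it by $\mathcal G$ and deduce minimality. Steps 1–4 concern $N=1$.

*Step 1.* Put
$$\Gamma_k=\frac{A_{k+1}-b_k}{A_k-b_k}=A\big(1+O(k^{-2})\big).$$
The coefficients in the next two expressions annihilate the constants and the values $\Lambda_k(p_T)$. Hence (3.8) gives
$$\big|X_{k+1}[w]-\Gamma_kX_k[w]+(\Gamma_k-1)Z_k[w]\big|\le Ck^{2-M}A_k\|w\|,\tag{4.5}$$
$$\big|X_{k+1}[w]-(2A-1)X_k[w]+(2A-2)Y_k[w]\big|\le Ck^{2-M}A_k\|w\|.\tag{4.6}$$

The product $\prod(\Gamma_k/A)$ converges. So there are $\pi_k>0$ with $\pi_k=\Gamma_k\pi_{k+1}$ and $\pi_kA_k\to1$. Define $\mathcal F_n\in V^*$ by
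$$\mathcal F_n(w)=\pi_nX_n[w]+\sum_{k_0\le k<n}(\pi_k-\pi_{k+1})Z_k[w].$$
The difference $\mathcal F_{k+1}-\mathcal F_k$ is $\pi_{k+1}$ times the expression in (4.5). Therefore $\mathcal F_n\to\mathcal F$ in $V^*$, with
$$\|\mathcal F-\mathcal F_n\|_{V^*}\le Cn^{3-M}.\tag{4.7}$$

Let $\chi_0\ge0$ be constant on each $Z_k\times(0,\lambda_kh_k)$, with integral $\pi_k-\pi_{k+1}$ there, and zero elsewhere. Then $\chi_0\in L^1$ and $\chi_0u\ge0$. Also $\int\chi_0u\le C\sum b_k/A_k<\infty$.

If $v$ is bounded, then $\pi_nX_n[v]\to0$. In contrast, $\pi_nX_n[u]=\pi_nA_n\to1$. Hence
$$\mathcal F(v)=\int_\Omega\chi_0v\quad\forall v\in V\cap L^\infty,\qquad\mathcal F(u)=\int_\Omega\chi_0u+1 .\tag{4.8}$$

*Step 2.* We show that
$$\mathcal F(w)\le C\mathcal G(w)+C\|w\|^\rho\qquad\forall w\in V.\tag{4.9}$$
For $\|w\|\ge k_0^{3-M}$ this follows from the continuity of $\mathcal F$. For smaller $w\ne0$ take
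$$n=\big\lceil\|w\|^{-1/(M-3)}\big\rceil\ge k_0 .$$
Put $\xi_k=X_k[w]/A_k$ and $\vartheta=A/(2A-1)<\frac23$. By (4.6) and (4.3),
$$\xi_k\le\vartheta\xi_{k+1}+CG(Y_k)+Ck^{s_2-1}\|w\|^{\bar q}+Ck^{2-M}\|w\|.$$
We iterate this from $k=n$ to $k=2n-1$. Since $\vartheta^n|\xi_{2n}|\le C\vartheta^nn^2\|w\|\le Cn^{3-M}\|w\|$, we obtain
$$\xi_n\le C\mathcal G(w)+Cn^{s_2}\|w\|^{\bar q}+Cn^{3-M}\|w\|.$$
We apply (4.3) also to the terms $Z_k[w]$ of $\mathcal F_n(w)$, and then use (4.7). This gives the same bound for $\mathcal F(w)$. By the choice of $n$ and $M$, its last two terms are at most $C\|w\|^q+C\|w\|^2\le C\|w\|^\rho$.

*Step 3.* For $\varepsilon>0$ put
$$\langle g,w\rangle=\varepsilon\mathcal F(w)+\int_\Omega j'(u)w,\qquad\chi=\varepsilon\chi_0+j'(u).$$
The first estimate in (4.1) shows that $g\in V^*$. Taken with $w=1$ and $w=u$, it also shows that $\chi$ and $\chi u$ are integrable. Clearly $\chi u\ge0$.

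On $Z_k\times(0,\lambda_kh_k)$ we have $j'(u)=0$ and $\chi_0\le C/(A_k\lambda_k\nu_k)$. By (4.4), $\partial j(u)$ contains the interval $[0,c/(A_k\lambda_k\nu_k)]$ there. Elsewhere $\chi=j'(u)$. So $\chi\in\partial j(u)$ a.e. if $\varepsilon$ is small.

Decreasing $\varepsilon$ if necessary, we obtain from (4.1) and (4.9) a constant $C_1>0$ such that
$$J(u+w)-J(u)-\langle g,w\rangle\ge-C_1\|w\|^\rho\qquad\forall w\in V.$$

*Step 4.* Divide $j$, $g$ and $\chi$ by $4C_1$, and let $\Phi(v)=\frac12\|v-u\|^\rho$. This function is convex and of class $C^1$, so its derivative is pseudo-monotone. The derivative is bounded, and it is coercive because
$$\langle\Phi'(v),v\rangle\ge\tfrac\rho2\|v-u\|^{\rho-1}\big(\|v-u\|-\|u\|\big).$$
Thus the data are admissible. Step 3 gives
$$I(u+w)\ge I(u)+\tfrac14\|w\|^\rho\qquad\forall w\in V,$$
which proves (a).

We have $\Phi'(u)=0$. By (4.8), $\chi$ satisfies (1.1), while the left side of (1.2) exceeds the right side by $\varepsilon/(4C_1)$. Testing (1.1) with $C_c^\infty(\Omega)$ determines $\chi$ uniquely. This proves (b).

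If $q=2$, then $\Phi$ differs from $\frac12\|v\|^2$ by an affine function, whose linear part can be included in $g$.

*Step 5.* For $N>1$ place $u$, $g$ and $\chi$ in the first component, and use the function $j(\xi_1)$. It satisfies (H1) and (H2). Since $\|w_1\|\le\|w\|$, Step 4 applies without change. ∎

Our main result follows.

**Theorem 4.5** Let $m\ge2$, $l\ge1$, $N\ge1$, $1<q<\infty$ and $0<\alpha\le1$. For $V=W^{l,q}(\Omega;\mathbb R^N)$ the following statements are equivalent.

(i) Condition (1.3) holds.

(ii) Hypothesis (H3) holds for every bounded domain $\Omega\subset\mathbb R^m$ of class $C^{0,\alpha}$.

(iii) For every such domain and all admissible data, some solution of (P) solves (Q).

*Proof.* Theorem 2.3 shows that (i) implies (ii). Theorem 3.5 of [12], quoted in Section 1, shows that (ii) implies (iii). Theorem 4.4 shows that (iii) implies (i). ∎

## 5 Final Remarks and Comments

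The threshold in (1.3) differs from that of the imbedding into $L^\infty$. On the cusp $\{|x'|^\alpha<t<1\}$, the unbounded function $\log\log(e^2/t)$ belongs to $W^{l,q}$ whenever $\alpha(lq-1)\le m-1$. For $H^2$ in three dimensions, unbounded functions therefore occur for all $\alpha\le\frac23$. Yet Theorem 4.1 of [12] holds on all bounded $C^{0,\alpha}$ domains precisely when $\alpha\ge\frac12$. If $l\ge2$ and $lq\le m$, no Hölder exponent below $1$ suffices. In the plane, by Theorem 2.3, a continuous boundary always does.

The example also limits the theorem of Brézis and Browder [4]. On $\mathbb R^m$, that theorem identifies $\langle f,u\rangle$ with $\int fu$ when $u\in W^{l,q}$, $f\in W^{-l,q'}\cap L^1_{\rm loc}$ and $fu\ge0$. By (4.8), its analogue for $W^{l,q}(\Omega)$ fails on a $C^{0,\alpha}$ domain whenever (3.1) holds. This happens although $\mathcal F$ is given on all bounded elements of $V$ by a nonnegative integrable function.

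By (4.8) and dominated convergence, $u$ is not the limit in $V$ of any bounded functions $v_n$ with $|v_n|\le C(1+|u|)$. So this weaker form of (H3) has the same threshold.

Theorem 4.5 concerns the whole class $C^{0,\alpha}$. It does not characterize the individual domains on which (H3) holds. Likewise, Theorem 4.4 shows that the global minimizer does not solve (Q), but it does not exclude solutions of (Q) which are not minimizers.
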